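# Learning to Rank Queries Without Propensities: Sample and Deployment Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-aware query autocompletion selects suggestions by the quality of the document rankings they produce. Its guarantees assume that the probability of examining each rank is known and common to all users. We remove this assumption. Each user may have her own unknown click curve, correlated with the document she wants, provided that a better placement of that document never makes a click less likely. Logs alone are then insufficient, and we determine how much live traffic is needed.

Suppose that placements form an arbitrary finite partial order, and that the logs have coverage ratio $B$. Finding an $\varepsilon$-optimal policy among $N$ takes $\widetilde\Theta\big((\alpha_{\lceil1/\varepsilon\rceil}+B\alpha_1)\,\varepsilon^{-2}\ln N\big)$ sessions, where $\alpha_k$ is the largest size of a union of $k$ antichains. For ranked lists this is at most of order $(B+1/\varepsilon)\,\varepsilon^{-2}\ln N$, whatever the numbers of queries, documents and ranks. The bound also covers a submodular utility for slates. For lists we further determine the cost, up to logarithms, for every number $r$ of deployments. It grows as the $r$-th root of the list depth.

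## 1 Introduction

A query autocompletion (QAC) system is useful when its suggestions lead to the documents that users want. Block, Kidambi, Hill, Joachims and Dhillon [3] made this the training objective. They treat each query as the ranking it retrieves, and score it by reweighting logged clicks with examination propensities. They identify knowledge of these propensities as the most restrictive part of their click model, and they ask how to handle non-additive utilities such as submodular ones.

Estimating a position bias curve does not fully remove the restriction. Patience differs between users and depends on what they seek. The logged query is itself chosen by a user who knows what she seeks. There may be no single curve to estimate.

Our starting point is a feature of the setting in [3]. A click reveals the wanted document, and the search engine can then report the rank of that document under every query. One click therefore tells us how this user orders *all* suggestions, although it says little about how strong her preferences are. We show that this ordinal information can replace the propensities. There are two obstacles: it arrives only after the suggestion has been made, and only if there is a click.

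Our contributions are as follows.

- We construct a utility estimator that uses no propensities. For lists it gives regret $O(T^{2/3}\ln^{1/3}N+\sqrt{BT\ln N})$ over $T$ sessions against any class of $N$ policies (Theorem 8).
- We determine the sample complexity for every partial order of placements, up to one logarithmic factor (Theorem 9). The upper and lower bounds are the two sides of the Greene–Kleitman min–max theorem.
- For lists, we determine the trade-off between sessions and deployments, jointly in the depth, accuracy, coverage and number of deployments (Theorem 10). The procedure estimates the utilities of all policies at once.

Sections 2 and 3 describe the model. Section 4 gives the estimator, Section 5 the sample complexity, and Section 6 the deployment trade-off. The proofs are in Appendix A.

### 1.1 Related Work

**Counterfactual learning to rank.** Inverse propensity scoring (IPS) for rankings [12] needs an examination model, which can be estimated from interventions [1]. Oosterhuis [17] describes the limits of this approach. The item-position estimator [15] and marginalized importance weighting [19] avoid a position curve, but need randomization over each placement being evaluated. The closest estimator to ours is INTERPOL [4], which pools a window of nearby ranks and corrects within it by an assumed curve. Our windows are one-sided and are measured in probability mass, so they need no curve.

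**Online ranking and bandits.** TopRank [14] handles unknown click models. It assumes one attractiveness order on the documents, and its regret grows polynomially with the numbers of documents and positions. Treating suggestions as arms gives regret of order $\sqrt{|\mathcal S|T\ln N}$ [2], where $\mathcal S$ is the set of suggestions. This is essentially optimal without further structure [5, 20]. We use exponential weights as in [2], and the device of independent subproblems from [20].

The exponent $2/3$ is familiar from posted pricing [13], where the actions lie on a line known in advance. Here their order changes with the user and is hidden when the learner acts. The number $\alpha_k$ plays a role similar to the star number and disagreement coefficient of [8].

**Design and batching.** The design step in Section 6 adapts the low-variance exploration distributions of [7], with a self-comparison argument like that for stable lotteries [6]. The smoothed denominators follow implicit exploration [16]. Limited adaptivity in unstructured bandits is studied in [9, 18]. To our knowledge, neither the characterization by antichains nor the deployment trade-off below was known.

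## 2 Problem Setup

Let $\mathcal X$ be a set of contexts and $\mathcal A$ a set of documents, both countable. A suggestion $s\in\mathcal S$ may be one query or a slate of queries.

**Definition 1 (System).** The *placements* form a finite nonempty poset $(P,\succeq)$, where $z\succeq z'$ means that $z$ is at least as good as $z'$. A known map gives the placement $z(s,a)\in P\cup\{\infty\}$ of document $a$ under suggestion $s$, with $\infty$ meaning that $a$ is not returned. The learner is given a class $\Pi$ of at most $N$ policies $\pi:\mathcal X\to\mathcal S$, where $N\ge2$.

**Definition 2 (Population).** A user's *type* $v=(x,a)$ consists of her context and the document she wants. Types have an unknown distribution $m$. Each type has an unknown click curve $\theta_v:P\to[0,1]$, with $\theta_v(z)\ge\theta_v(z')$ whenever $z\succeq z'$. We set $\theta_v(\infty)=0$. With $z_\pi(v)=z(\pi(x),a)$, the utility of a policy is its click probability,
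$$U(\pi)=\sum_v m(v)\,\theta_v(z_\pi(v)).$$

No relation is assumed between the curves of different types. Users of the same type may also differ, since an average of monotone curves is monotone.

**Definition 3 (Data).** Without the new system, a user of type $v$ finds her document with an unknown probability $\beta(v)$. Only successes are recorded, so a *log entry* is an independent draw from $\lambda(v)\propto m(v)\beta(v)$.

In a *live session*, a fresh type $(x,a)\sim m$ is drawn. The learner sees $x$ and chooses $s$. With probability $\theta_v(z(s,a))$ there is a click, which reveals $a$. Otherwise $a$ stays hidden.

**Assumption 4 (Coverage).** For a known $B\ge1$, we have $\theta_v(z_\pi(v))\le B\beta(v)$ for all $v$ and all $\pi\in\Pi$.

This is one side of the bounded propensity ratio assumed in [3], and it likewise concerns only wanted documents. Since $\lambda\ge m\beta$, it implies
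$$m(v)\,\theta_v(z_\pi(v))\le B\lambda(v).\tag{1}$$

**Definition 5 (Complexity).** A learner *succeeds* if it outputs $\hat\pi:\mathcal X\to\mathcal S$ with $U(\hat\pi)\ge\max_\Pi U-\varepsilon$ with probability at least $2/3$. Given $P,B,N,\varepsilon$, let $n^*$ be the least number of live sessions with which, for every system, some learner succeeds on every population satisfying Assumption 4. Log entries are free.

Define $n_r^*$ in the same way for learners with at most $r$ *deployments*. Such a learner receives the clicks of a deployment only when that deployment ends.

Our algorithms use no more log entries than live sessions. Our lower bounds hold with unlimited logs, and for systems in which no suggestion gives two documents the same placement in $P$. We write $\lesssim$ for inequality up to a universal constant, and $\langle\mu,f\rangle=\sum_\pi\mu(\pi)f(\pi)$.

## 3 Rankings of Rankings as Partial Orders

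Let $\alpha_k$ be the largest size of a union of $k$ antichains of $P$, and let $w=\alpha_1$ be the width. Clearly $\alpha_{jk}\le j\alpha_k$. The model includes the following cases.

1. **One query.** The placement is $\operatorname{rank}_q(a)$ in a list of depth $d$. Then $P$ is a chain, $w=1$ and $\alpha_k=\min\{d,k\}$.
2. **Position-weighted slates.** The user takes the $j$-th suggested query, with $j$ drawn independently of the slate shown. Include $j$ in the hidden part of the type, to be revealed with the click, and use the placement $\operatorname{rank}_{q_j}(a)$. This is again a chain. It gives the position-weighted objective of [3] with both position curves unknown.
3. **Submodular slates.** The user takes whichever suggested query ranks her document best. The utility of a slate $s$ is $\mathbb E\max_{q\in s}\theta_v(\operatorname{rank}_q(a))$, which is monotone and submodular in $s$. The placement $\min_{q\in s}\operatorname{rank}_q(a)$ lies in a chain, whatever the slate size.
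4. **Grids.** The results of $K\le d$ queries appear as rows, and moving a document up or left never hurts. Then $w=K$ and $\alpha_k=\Theta(K\min\{d,k\})$.
5. **No order.** The $d$ positions form an antichain, as in the item-position model, and $\alpha_k=w=d$.

The Greene–Kleitman theorem [10] states that $\alpha_k$ is the minimum of $\sum_C\min\{|C|,k\}$ over all partitions of $P$ into chains $C$. The case $k=1$ is Dilworth's theorem [11]. We use the following consequence.

**Lemma 6.** For every $k\ge1$, the poset $P$ has a partition into at most $2w$ chains with $\sum_C\min\{|C|,k\}\le\alpha_k$.

## 4 Optimistic Utility Estimation

Fix $k$, a partition from Lemma 6, a number $0<\gamma\le1/B$, and a distribution $\mu$ of full support on $\Pi$. For a type $v$, let $\mu_v(z)=\mu\{\pi:z_\pi(v)=z\}$. For $z$ in a chain $C$, put
$$F_v(z)=\sum_{z'\in C,\ z'\succeq z}\mu_v(z'),\qquad I_z=[F_v(z)-\mu_v(z),\,F_v(z)).$$
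The intervals $I_z$ tile $[0,\mu_v(C))$ from best to worst. Call $z$ *rare* for $v$ if $F_v(z)<\gamma$.

We estimate the click probability at a placement that is not rare from a window of placements that are at least as good. When $\mu_v(z)>0$, define
$$h_C=\gamma+\frac{\mu_v(C)}k,\qquad h(z)=\min\big\{F_v(z),\max\{\mu_v(z),h_C\}\big\},$$
and let $W_z=[F_v(z)-h(z),\,F_v(z))$. If $z$ is not rare and $z'$ is a placement of positive mass in the same chain, set
$$R_v(z,z')=\frac{|I_{z'}\cap W_z|}{\mu_v(z')\,h(z)}.$$
In all other cases set $R_v(z,z')=0$.

Run one live session with a policy $\pi'\sim\mu$, and draw one log entry $\bar v$. For every $\pi\in\Pi$, define
$$\hat u(\pi)=\mathbf 1\{\text{click}\}\,R_v\big(z_\pi(v),z_{\pi'}(v)\big)+B\,\mathbf 1\{z_\pi(\bar v)\text{ is rare for }\bar v\}.\tag{2}$$
The first term needs $v$ only when a click has revealed it. The second rewards policies that place a logged document better than $\mu$ usually does.

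For an individual policy, the bias of $\hat u$ can be large. However, it is always upward, and it is small on average under $\mu$.

**Proposition 7.** We have $0\le\hat u\le2/\gamma$, and

1. $\mathbb E\,\hat u(\pi)\ge U(\pi)$ for every $\pi\in\Pi$;
2. $\mathbb E\langle\mu,\hat u\rangle\le\langle\mu,U\rangle+1/k+4Bw\gamma$;
3. $\mathbb E\langle\mu,\hat u^2\rangle\le2\alpha_k+8Bw+2/(k\gamma)$.

## 5 Sample Complexity Without Propensities

Start from the uniform distribution $\mu_1$ on $\Pi$. In session $t$, play $\pi_t\sim\mu_t$, form $\hat u_t$ by (2), and set $\mu_{t+1}\propto\mu_t e^{\gamma\hat u_t}$.

**Theorem 8.** For all $k,T\ge1$, this algorithm with $\gamma=\sqrt{\ln N/(20(\alpha_k+Bw)T)}$ satisfies
$$T\max_\Pi U-\mathbb E\sum_{t=1}^TU(\pi_t)\ \le\ \frac{5T}k+9\sqrt{(\alpha_k+Bw)\,T\ln N}.$$

For a chain, taking $k=\lceil(T/\ln N)^{1/3}\rceil$ gives the regret stated in the introduction. The next theorem shows that the resulting sample complexity is nearly optimal for every poset.

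**Theorem 9.** Let $P$ be any finite poset. Let $\varepsilon\le1/160$, $k=\lceil1/\varepsilon\rceil$ and $N\ge Bw/\varepsilon$. Then
$$\frac{(\alpha_k+Bw)\ln N}{\varepsilon^2\ln(Bw/\varepsilon)}\ \lesssim\ n^*\ \lesssim\ \frac{(\alpha_k+Bw)\ln N}{\varepsilon^2}.$$

For lists, the upper bound is $(B+\min\{d,1/\varepsilon\})\,\varepsilon^{-2}\ln N$. With known propensities, Bernstein's inequality gives IPS a sample bound of order $B\varepsilon^{-2}\ln N$. The two bounds have the same order when $B\ge1/\varepsilon$, although ours counts live sessions. The lower bound shows that no quantity of logged data can replace those sessions.

## 6 Learning in Few Deployments

A production system is usually updated in batches. In this section $P$ is a list of $d$ ranks, $k=\lceil1/\varepsilon\rceil$ and $d\ge k$. Define
$$b=\min\Big\{(Bd/k)^{1/r},\ (d/k)^{1/(r-1)}\Big\},\qquad M_r=B+kb,$$
omitting the second entry of the minimum when $r=1$. This choice satisfies
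$$\max\{1,b/B\}\;b^{r-1}=d/k.\tag{3}$$

**Theorem 10.** Let $\varepsilon\le1/160$, $N\ge2Bd$ and $r\ge1$. Then
$$\frac{M_r\ln N}{\varepsilon^2\ln(Bd)}\ \lesssim\ n_r^*\ \lesssim\ r^4\ln(rBd)\,\frac{M_r\ln(rN)}{\varepsilon^2}.$$
The learner in the upper bound estimates $U(\pi)$ within $\varepsilon/2$ for all $\pi\in\Pi$ simultaneously, with probability at least $2/3$.

At $r=1+\lceil\log_2d\rceil$ we already have $b\le2$. The learner need not use more deployments than this, so the two bounds agree up to logarithmic factors for every $r$. The table lists some cases, omitting logarithms and the common factor $\varepsilon^{-2}\ln N$.

| Deployments | Cost |
|---|---|
| $1$ | $Bd$ |
| $2$ | $B+\min\{\sqrt{Bd/\varepsilon},\,d\}$ |
| $r$, with $B$ constant | $d^{1/r}\varepsilon^{-(1-1/r)}$ |
| unrestricted | $B+1/\varepsilon$ |

For fixed $B$ and $\varepsilon$, order $\ln d/\ln\ln d$ deployments are thus necessary and sufficient to make the dependence on $d$ polylogarithmic.

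### 6.1 The Procedure

A monotone curve can drop steeply in only a few places. The procedure searches for the drops that affect the utility of some policy. It does this for all types at once, even if no type is ever seen twice, by using the policies themselves to predict where the drops lie.

Set
$$\eta=\frac1{34rk},\quad Q=B+\frac{4b}\eta,\quad V=24Q\ln\frac Q\eta,\quad\gamma=\frac\eta V,$$
$$\ell=\ln(18rN),\qquad n=\Big\lceil\frac{32\ell}{\gamma\eta}\Big\rceil.$$

**Self-play.** This subroutine takes a gain function $g(\pi,\nu,\omega)$ and samples $\omega_1,\dots,\omega_n$. It starts from the uniform distribution $\nu_1$ on $\Pi$, updates $\nu_{t+1}(\pi)\propto\nu_t(\pi)e^{\gamma g(\pi,\nu_t,\omega_t)}$, and returns $\bar\nu=\frac1n\sum_{t\le n}\nu_t$.

**Cells.** For $1\le i\le r$, let $\mathcal P_i$ divide $\{1,\dots,d\}$ into consecutive intervals of length $\lceil b\rceil^{r-i}$, the last possibly shorter. If $b<B$, which forces $r\ge2$, replace $\mathcal P_1$ by the partition with one interval. These partitions are nested, and $\mathcal P_r$ consists of singletons.

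At stage $i$, each type $v$ has a family $\mathcal C_i(v)$ of disjoint intervals, called its *cells*. Each cell lies within a member of $\mathcal P_i$. Initially $\mathcal C_1(v)=\mathcal P_1$.

Let $A_i(\pi,v)$ indicate that $z_\pi(v)$ lies in a cell, and call that cell $c_\pi$. In that case let $S^+(\pi,v)$ be the set of policies whose rank for $v$ lies in $c_\pi$ and is at least as good as $z_\pi(v)$. Define $S^-(\pi,v)$ in the same way with "at most as good." Both sets contain $\pi$. Expressions involving these objects are zero when $A_i(\pi,v)=0$, and we put $A_{r+1}=0$.

Stage $i$ has four steps.

**Design.** Let $\mu_i$ be the output of self-play with the gain
$$g(\pi,\nu,v)=\frac{A_i(\pi,v)}4\sum_\pm\frac1{\nu(S^\pm(\pi,v))+\gamma}.$$
For $i=1$ the samples are $n$ log entries. For $i\ge2$ they are the $i$-th reserve batch, described below. An empty sample has gain zero.

**Deploy.** Run $2n$ sessions with independent policies $\pi'\sim\mu_i$. For each session define
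$$X^\pm(\pi)=A_i(\pi,v)\,\frac{\mathbf 1\{\text{click},\ \pi'\in S^\pm(\pi,v)\}}{\mu_i(S^\pm(\pi,v))+\gamma}.$$

**Refine** (if $i<r$). Run self-play on the first $n$ sessions with the gain
$$\big(X^+(\pi)-X^-(\pi)\big)\,\big(1-\nu_v(c_\pi)/\eta\big)_+,$$
where $\nu_v(c)=\nu\{\pi:z_\pi(v)\in c\}$. For each $v$, retain the cells with $\bar\nu_v(c)\ge\eta/2$. Delete from them any ranks that are rare for $v$ under $\mu_1$, in the sense of Section 4. Split what remains along $\mathcal P_{i+1}$ to obtain $\mathcal C_{i+1}(v)$.

**Estimate.** Let $\hat U_i(\pi)$ be the average of $(A_i-A_{i+1})(\pi,v)\,X^+(\pi)$ over the other $n$ sessions.

The final estimate is $\hat U=\sum_i\hat U_i$, and the learner outputs a maximizer of it.

**Reserve batches.** The first deployment includes $r-1$ further batches of $n$ sessions under $\mu_1$, numbered $2,\dots,r$. In these batches, a click at rank $z$ is kept with probability $|I_z\cap[0,\gamma)|/|I_z|$, where $I_z$ is computed from $\mu_1$ and the revealed type. A session with a kept click gives the sample $v$. Every other session gives an empty sample. These samples correct the selection bias of the log, so that only the first stage pays the factor $B$.

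## 7 Conclusion

Monotonicity and a limited amount of live traffic can replace known propensities in utility-aware QAC. The traffic needed is governed by the antichains of the placement order, and it does not grow with the number of queries or documents.

Several limits remain. The bounds are tight only up to logarithms, and the deployment trade-off is proved only for chains. The algorithms maintain weights over $\Pi$, and we do not know whether an optimization oracle suffices to attain the same rates. Finally, each user wants one document. This allows the submodular slate utility of Section 3, but not arbitrary submodular functions of several relevant documents.

## References

[1] A. Agarwal, I. Zaitsev, X. Wang, C. Li, M. Najork, T. Joachims. Estimating position bias without intrusive interventions. WSDM 2019.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32, 2002.

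[3] A. Block, R. Kidambi, D. N. Hill, T. Joachims, I. S. Dhillon. Counterfactual learning to rank for utility-maximizing query autocompletion. SIGIR 2022.

[4] A. Buchholz, B. London, G. Di Benedetto, T. Joachims. Off-policy evaluation for learning-to-rank via interpolating the item-position model and the position-based model. arXiv:2210.09512.

[5] Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

[6] Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. EC 2019.

[7] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI 2011.

[8] D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT 2021.

[9] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS 2019.

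[10] C. Greene, D. Kleitman. The structure of Sperner $k$-families. J. Combin. Theory A 20, 1976.

[11] R. Dilworth. A decomposition theorem for partially ordered sets. Ann. of Math. 51, 1950.

[12] T. Joachims, A. Swaminathan, T. Schnabel. Unbiased learning-to-rank with biased feedback. WSDM 2017.

[13] R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS 2003.

[14] T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: a practical algorithm for online stochastic ranking. NeurIPS 2018.

[15] S. Li, Y. Abbasi-Yadkori, B. Kveton, S. Muthukrishnan, V. Vinay, Z. Wen. Offline evaluation of ranking policies with click models. KDD 2018.

[16] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.

[17] H. Oosterhuis. Reaching the end of unbiasedness. ICTIR 2022.

[18] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Ann. Statist. 44, 2016.

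[19] Y. Saito, T. Joachims. Off-policy evaluation for large action spaces via embeddings. ICML 2022.

[20] Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. EWRL 2016.

## A Proofs

### A.1 The Adaptive Upper Bound

**Proof of Lemma 6.** Take a partition attaining the Greene–Kleitman minimum. Keep its chains of size at least $k$. There are at most $\alpha_k/k\le w$ of them. By Dilworth's theorem, the remaining elements can be repartitioned into at most $w$ chains. These contribute at most the number of those elements to the sum, which is what they contributed before. ∎

**Proof of Proposition 7.** Write $\hat u=X+Y$ for the two terms of (2). If $z$ is not rare then $h(z)\ge\gamma$, so $R_v(z,z')\le1/h(z)\le1/\gamma$. Also $Y\le B\le1/\gamma$. This gives the range.

Fix $v$ and a chain $C$, and consider only placements of positive mass. Let $f(t)=\theta_v(z)$ for $t\in I_z$, and let $f(t)=1$ for $t<0$. Then $f$ is nonincreasing. If $z=z_\pi(v)\in C$ is not rare, then
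$$\mathbb E[X(\pi)\mid v]=\frac1{h(z)}\int_{W_z}f=:\bar f_z\in[\theta_v(z),1].$$
By (1), $\mathbb EY(\pi)$ is at least the contribution to $U(\pi)$ of the types for which $z_\pi(v)$ is rare. This proves part 1.

For part 2, we claim that $\bar f_z\le f(t-h_C)$ for all $t\in I_z$. If $\mu_v(z)\ge h_C$, then $W_z=I_z$ and $\bar f_z=f(t)$. Otherwise $h(z)\le h_C$, so every point of $W_z$ exceeds $t-h_C$. The claim follows in both cases. Hence
$$\sum_{z\in C\text{ not rare}}\mu_v(z)\bar f_z\le\int_0^{\mu_v(C)}f(t-h_C)\,dt\le h_C+\sum_{z\in C}\mu_v(z)\theta_v(z).$$
Now $\sum_Ch_C\le2w\gamma+1/k$. The rare placements of each chain have total mass below $\gamma$, so $\langle\mu,Y\rangle\le2Bw\gamma$. Summing over chains and averaging over $v$ proves part 2.

For part 3, we have $\mathbb E[X(\pi)^2\mid v]\le1/h(z)$ when $z=z_\pi(v)$ is not rare. Split the sum of $\mu_v(z)/h(z)$ over such $z\in C$ into two parts.

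- The terms with $h(z)=\max\{\mu_v(z),h_C\}$ total at most $\min\{|C|,\mu_v(C)/h_C\}\le\min\{|C|,k\}$.
- The other terms have $\gamma\le h(z)=F_v(z)<h_C$. Their placements have total mass below $h_C$, so these terms total at most $h_C/\gamma$.

Thus $\mathbb E\langle\mu,X^2\rangle\le\alpha_k+2w+1/(k\gamma)$. Also $\langle\mu,Y^2\rangle\le2B^2w\gamma\le2Bw$. Finish with $\hat u^2\le2X^2+2Y^2$. ∎

**Proof of Theorem 8.** Put $D=\alpha_k+Bw$. The claimed bound exceeds $20\gamma DT$, so it is trivial if $\gamma>1/B$. Otherwise $\gamma\hat u_t\in[0,2]$, and on this range $e^y\le1+y+2y^2$. For every $\pi$,
$$\frac1Ne^{\gamma\sum_t\hat u_t(\pi)}\le\prod_t\langle\mu_t,e^{\gamma\hat u_t}\rangle\le\exp\sum_t\langle\mu_t,\gamma\hat u_t+2\gamma^2\hat u_t^2\rangle.$$
Take logarithms and expectations, and apply Proposition 7 conditionally on $\mu_t$. The regret is at most $(\ln N)/\gamma+5T/k+20\gamma DT$. Substituting $\gamma$ gives the result. ∎

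**Proof of the upper bound in Theorem 9.** Run the algorithm with $30k$ in place of $k$, and output $\pi_t$ for a uniformly random $t\le T$. Since $\alpha_{30k}\le30\alpha_k$, the expected suboptimality is at most
$$\varepsilon/6+9\sqrt{30(\alpha_k+Bw)\ln N/T}.$$
This is at most $\varepsilon/3$ for some $T$ of the stated order. Apply Markov's inequality. ∎

### A.2 The Upper Bound with Few Deployments

**Lemma 11.** Suppose that the samples of self-play are i.i.d. and that $|g|\le1/\gamma$. Let $g_1(\pi,\nu)=\mathbb E\,g(\pi,\nu,\omega)$ and $g_2(\pi,\nu)=\mathbb E\,g(\pi,\nu,\omega)^2$. With probability at least $1-\delta$, every $\pi$ satisfies
$$\frac1n\sum_t(g_1-\gamma g_2)(\pi,\nu_t)\le\frac1n\sum_t\big\langle\nu_t,(g_1+\gamma g_2)(\cdot,\nu_t)\big\rangle+\frac{2\ln(2N/\delta)}{\gamma n}.$$

*Proof.* Write $g^t=g(\cdot,\nu_t,\omega_t)$ and $Z_t=\langle\nu_t,e^{\gamma g^t}\rangle$. Then $\gamma\sum_tg^t(\pi)\le\ln N+\sum_t\ln Z_t$. Since $e^y\le1+y+y^2$ for $|y|\le1$, conditionally on the past we have
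$$\mathbb E Z_t\le e^{\langle\nu_t,\gamma g_1+\gamma^2g_2\rangle},\qquad\mathbb E e^{-\gamma g^t(\pi)}\le e^{(-\gamma g_1+\gamma^2g_2)(\pi,\nu_t)}.$$
Apply Markov's inequality to the resulting supermartingales. With probability at least $1-\delta/2$,
$$\sum_t\ln Z_t\le\sum_t\langle\nu_t,\gamma g_1+\gamma^2g_2\rangle+\ln(2/\delta).$$
With probability at least $1-\delta/2$, for all $\pi$,
$$\sum_t(\gamma g_1-\gamma^2g_2)(\pi,\nu_t)\le\gamma\sum_tg^t(\pi)+\ln(2N/\delta).$$
Combine the three inequalities. ∎

**Proof of the upper bound in Theorem 10.** Take $\delta=1/(9r)$, so that the last term of Lemma 11 is at most $\eta/16$. Each design, refinement and estimation step uses samples that no earlier step has used. Conditionally on the earlier steps, those samples are i.i.d. We show that each of these at most $3r$ steps fails with conditional probability at most $\delta$.

*Step 1: the design samples.* We find a measure $\Lambda_i$ on types and a number $\kappa_i\ge\gamma$ with the following properties.

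- (a) A design sample at stage $i$ equals $v$ with probability $\kappa_i\Lambda_i(v)$.
- (b) If $A_i(\pi,v)=1$, then $m(v)\theta_v(z_\pi(v))\le\Lambda_i(v)$.
- (c) $\sum_v\Lambda_i(v)\,|\mathcal C_i(v)|\le Q$.

For $i=1$ take $\Lambda_1=B\lambda$ and $\kappa_1=1/B$. Then (a) is immediate and (b) is (1). If $b<B$ there is one cell. Otherwise (3) gives $|\mathcal P_1|\le\lceil kb/B\rceil\le2kb/B$. In both cases (c) holds.

For $i\ge2$, compute the intervals $I_z$ from $\mu_1$ and $v$, and take
$$\kappa_i=\gamma,\qquad\Lambda_i(v)=\frac{m(v)}\gamma\sum_z|I_z\cap[0,\gamma)|\,\theta_v(z)\le m(v).$$
Property (a) is the rule for keeping clicks. A rank $z$ in a cell is not rare, so $[0,\gamma)$ is covered by the intervals of ranks at least as good as $z$. This gives (b).

At most $2/\eta$ cells are retained, and each splits into at most $\lceil b\rceil\le2b$ pieces. The only exception is $i=2$ with $b<B$, where (3) gives $|\mathcal P_2|\le\lceil kb\rceil$. In all cases $|\mathcal C_i(v)|\le4b/\eta$, which gives (c).

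*Step 2: the design.* Fix a stage $i$ and define
$$\Phi(\pi,\nu)=\sum_v\Lambda_i(v)A_i(\pi,v)\sum_\pm\frac1{\nu(S^\pm(\pi,v))+\gamma}.$$
This is convex in $\nu$. Within a cell, $\nu(S^\pm)$ is the cumulative mass counted from one end. So for each cell $c$ and each sign,
$$\sum_{\pi:\,z_\pi(v)\in c}\frac{\nu(\pi)}{\nu(S^\pm(\pi,v))+\gamma}\le\int_0^1\frac{dt}{t+\gamma}=\ln(1+1/\gamma).$$
With $y=Q/\eta>4000$, we have $1+1/\gamma=1+24y\ln y\le y^2$. By (c), therefore, $\langle\nu,\Phi(\cdot,\nu)\rangle\le4Q\ln y=V/6$ for every $\nu$.

The design gain lies in $[0,1/(2\gamma)]$, so $\gamma g_2\le g_1/2$. By (a), $g_1=\kappa_i\Phi/4$. Lemma 11 and Jensen's inequality now give
$$\Phi(\pi,\mu_i)\le3\cdot\frac V6+\frac8{\kappa_i}\cdot\frac\eta{16}\le V\qquad\text{for all }\pi.\tag{4}$$

When $A_i(\pi,v)=1$, let $\theta^\pm(\pi,v)$ be the $\mu_i$-weighted average of $\theta_v(z_{\pi'}(v))$ over $\pi'\in S^\pm(\pi,v)$. Monotonicity and (b) give
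$$\theta^-\le\theta_v(z_\pi(v))\le\theta^+,\qquad m(v)\theta^\pm\le\Lambda_i(v).$$
Moreover,
$$\mathbb E[X^\pm\mid v]=A_i\theta^\pm\Big(1-\frac\gamma{\mu_i(S^\pm)+\gamma}\Big),\qquad\mathbb E[(X^\pm)^2\mid v]\le\frac{A_i\theta^\pm}{\mu_i(S^\pm)+\gamma}.$$
Hence (4) implies, for every $\pi$ and every function $\varphi$ from types to $[0,1]$,
$$\sum_\pm\Big|\mathbb E[\varphi X^\pm]-\sum_vm\,\varphi A_i\theta^\pm\Big|\le\gamma V=\eta,\qquad\sum_\pm\mathbb E(X^\pm)^2\le V.\tag{5}$$

*Step 3: refinement.* For $i<r$ define
$$\Psi(\pi,\nu)=\sum_vm(v)\,A_i\,(\theta^+-\theta^-)\,\big(1-\nu_v(c_\pi)/\eta\big)_+.$$
This is convex in $\nu$, since $\theta^+-\theta^-\ge0$ does not depend on $\nu$. The gap $\theta^+-\theta^-$ is at most the oscillation of $\theta_v$ on $c_\pi$. The cells are disjoint intervals and $\theta_v$ is monotone, so these oscillations sum to at most one over the cells. Since $y(1-y/\eta)_+\le\eta$ for $y\ge0$, it follows that $\langle\nu,\Psi(\cdot,\nu)\rangle\le\eta$ for every $\nu$.

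The refinement gain has absolute value at most $1/\gamma$. By (5), it satisfies $|g_1-\Psi|\le\eta$ and $\gamma g_2\le\eta$. Lemma 11 and Jensen's inequality give $\Psi(\pi,\bar\nu)\le6\eta$ for all $\pi$.

We deduce that for all $i$ and $\pi$,
$$0\le\sum_vm(v)\,(A_i-A_{i+1})\,\big(\theta^+-\theta_v(z_\pi(v))\big)\le14\eta.\tag{6}$$
For $i=r$ the cells are singletons and the sum is zero. For $i<r$, there are two ways in which $A_i-A_{i+1}$ can equal one.

- The cell $c_\pi$ is not retained. Then the last factor in $\Psi(\pi,\bar\nu)$ is at least $1/2$, so these types contribute at most $12\eta$.
- We have $i=1$ and $z_\pi(v)$ is rare. Then $\mu_1(S^+)<\gamma$, so these types contribute at most $2\gamma\Phi(\pi,\mu_1)\le2\eta$.

*Step 4: estimation.* The variable $Z=(A_i-A_{i+1})X^+(\pi)$ lies in $[0,1/\gamma]$ and has $\mathbb EZ^2\le V$. So $\mathbb Ee^{\pm\gamma(Z-\mathbb EZ)}\le e^{\gamma^2V}$. By Chernoff's method and a union bound, with probability at least $1-\delta$ every $\pi$ satisfies
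$$|\hat U_i(\pi)-\mathbb EZ|\le\gamma V+\frac\ell{\gamma n}\le2\eta.$$
Together with (5) and (6), this places $\hat U_i(\pi)$ within $17\eta$ of $\sum_vm(v)(A_i-A_{i+1})\theta_v(z_\pi(v))$.

The indicators telescope to $A_1=\mathbf 1\{z_\pi(v)\ne\infty\}$. Hence $|\hat U(\pi)-U(\pi)|\le17r\eta\le\varepsilon/2$ for all $\pi$, with probability at least $1-3r\delta=2/3$.

The procedure uses $n$ log entries and $(3r-1)n$ live sessions. Since $Q\lesssim rM_r$, $M_r\le2Bd$ and $k\le d$, this is of the stated order. ∎

### A.3 Lower Bounds

We first reduce to a single context. The lemma applies both to unrestricted learners and to learners with $r$ deployments.

**Lemma 12.** Let a finite set $\mathcal S$ be divided into $J\ge10$ blocks. Let $\mathcal D_0,\dots,\mathcal D_J$ be distributions over one-context populations. Suppose that all these populations satisfy Assumption 4 and have the same function $m\beta$. Suppose also that for each $j\ge1$:

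1. under $\mathcal D_j$, every suggestion outside block $j$ is at least $2\varepsilon$ worse than the best suggestion;
2. for every learner that uses block $j$ at most $\tau$ times, the transcripts under $\mathcal D_0$ and $\mathcal D_j$ are within total variation $1/10$.

If $N\ge|\mathcal S|$, then the sample complexity exceeds $LJ\tau/10$, where $L=\lfloor\ln N/\ln|\mathcal S|\rfloor$.

*Proof.* Take $L$ equally likely contexts, and let $\Pi$ consist of all $|\mathcal S|^L\le N$ policies. Independently for each context $x$, choose $j_x$ uniformly and draw its population from $\mathcal D_{j_x}$. The log has the same law for all these choices, so it counts as internal randomness.

Consider a learner with at most $n\le LJ\tau/10$ sessions, and fix $x$. Let $\mathbb P_j$ describe its run when the population at $x$ is drawn from $\mathcal D_j$. Let $n_j$ count its uses of block $j$ at $x$. Let $E_j$ be the event that $n_j>\tau$ or that $\hat\pi(x)$ lies in block $j$.

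Simulate the other contexts internally, and stop just before $n_j$ would exceed $\tau$. This gives a learner as in condition 2, with no additional deployments, whose transcript determines $E_j$. Therefore
$$\mathbb P_j(\hat\pi(x)\in\text{block }j)\le\mathbb P_0(E_j)+\frac1{10}\le\mathbb P_0(\hat\pi(x)\in\text{block }j)+\frac{\mathbb E_0n_j}\tau+\frac1{10}.$$
Since $\sum_j\mathbb E_0n_j\le n/L$, the average over $j$ is at most $3/10$. By Markov's inequality, the learner finds the right block in at least half of the contexts with probability at most $3/5<2/3$. Otherwise its suboptimality exceeds $\varepsilon$. ∎

We use two further tools. First, Bernoulli laws whose means lie in $[1/5,4/5]$ and differ by at most $\zeta$ have Kullback–Leibler divergence at most $7\zeta^2$.

Second, a log can hide which group of users is large. Given $\rho\le1/2$, divide the documents into $G=\lfloor B/(2\rho)\rfloor+1$ groups of equal size. One *heavy* group has mass $\rho$ and $\beta=1/B$. Every other group has
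$$\text{mass }\frac{1-\rho}{G-1},\qquad\beta=\frac{\rho(G-1)}{B(1-\rho)}\le1,\qquad\theta\equiv0.$$
Within each group $m$ is uniform. Assumption 4 holds for any curves on the heavy group. Each group has $m\beta$-mass $\rho/B$, whichever group is heavy.

**Proof of the lower bound in Theorem 9.** We give one construction for each term.

*The term $\alpha_k$.* Let $k'=\lfloor1/(80\varepsilon)\rfloor$ and $\zeta=1/(4k')$. Let $Z\subseteq P$ be a union of $k'$ antichains with $|Z|=\alpha_{k'}$. For $z\in Z$, let $\operatorname{ht}(z)\le k'$ be the size of the longest chain in $Z$ with top element $z$. Put $\theta^0(z)=1/4+\zeta\operatorname{ht}(z)$.

This function remains monotone on $Z$ when any one value is raised by $\zeta$. Any monotone function on $Z$ extends to $P$ by taking the maximum over the elements of $Z$ below or equal to a given point, with an empty maximum equal to zero.

Let $J=10|Z|$, and identify $Z$ with a subset of $\mathbb Z_J$. Both documents and suggestions are indexed by $\mathbb Z_J$, and each suggestion is its own block. Suggestion $j$ places document $\sigma$ at $j+\sigma$ if this lies in $Z$, and does not return it otherwise. Take $m$ uniform and $\beta\equiv1$.

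Under the null distribution $\mathcal D_0$, every curve is $\theta^0$. Under the alternative for block $j$, the curve of document $\sigma$ is raised by $\zeta$ at $j+\sigma$, whenever that point lies in $Z$.

All suggestions have equal utility under the null. The alternative adds $\zeta/10\ge2\varepsilon$ to suggestion $j$ and leaves the feedback from every other suggestion unchanged. By the chain rule and Pinsker's inequality, condition 2 holds with $\tau=1/(350\zeta^2)$. Here $|\mathcal S|\le10k'w\le w/\varepsilon$ and $\alpha_k\le320\alpha_{k'}$. Lemma 12 gives
$$n^*\gtrsim\frac{\alpha_k\ln N}{\varepsilon^2\ln(w/\varepsilon)}.$$

*The term $Bw$.* Use the groups above with $\rho=2\varepsilon$, and identify a largest antichain with $\mathbb Z_w$. Documents are pairs $(g,\sigma)$ and suggestions are pairs $(g,i)$, with $\sigma,i\in\mathbb Z_w$. Each suggestion is its own block. Suggestion $(g,i)$ returns only the documents of group $g$, and places $(g,\sigma)$ at $i+\sigma$.

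Under the null, all curves vanish. Under the alternative for $(g,i)$, group $g$ is heavy and $\theta_{(g,\sigma)}(z)=\mathbf 1\{z\succeq i+\sigma\}$. Then suggestion $(g,i)$ has utility $2\varepsilon$, and no other suggestion ever produces a click. So condition 2 holds with $\tau=1/(20\varepsilon)$. Here $Bw/(4\varepsilon)\le J=Gw\le Bw/\varepsilon$, and Lemma 12 gives
$$n^*\gtrsim\frac{Bw\ln N}{\varepsilon^2\ln(Bw/\varepsilon)}.$$
The larger of the two bounds proves the theorem. ∎

**Proof of the lower bound in Theorem 10.** Since $n_r^*\ge n^*$ and $d\ge1/\varepsilon$, Theorem 9 supplies the term $B$. It remains to obtain the term $kb$.

*The system.* Set
$$J=\Big\lfloor\frac1{16\varepsilon}\Big\rfloor\ge10,\qquad\zeta=\frac1{4J},\qquad H_i=\big\lfloor\log_2\max\{1,b/B\}\big\rfloor+(i-1)\lfloor\log_2b\rfloor,$$
and let $H=H_r$. By (3), $J2^H\le d$. Use the groups above with $\rho=1/2$, so that $B\le G\le2B$.

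Documents are triples $(g,\sigma,\xi)$ and suggestions are triples $(g,j,y)$, where $\sigma,j\in\{1,\dots,J\}$ and $\xi,y\in\{\pm1\}^H$. Block $j$ consists of the suggestions with middle coordinate $j$. Suggestion $(g,j,y)$ returns only the $J2^H$ documents of group $g$. It ranks them in decreasing lexicographic order of the key
$$\big((j+\sigma)\bmod J,\ \xi_1y_1,\ \dots,\ \xi_Hy_H\big).$$
For a fixed document, each key, and hence each of the top $J2^H$ ranks, is produced by exactly one suggestion. We may therefore specify a curve by giving the click probability of each suggestion. Unused ranks get the value zero.

*The populations.* Choose the heavy group $g^*$ and strings $y^1,\dots,y^J\in\{\pm1\}^H$ independently and uniformly. Under suggestion $(g^*,j,y)$, a user who wants $(g^*,\sigma,\xi)$ clicks with probability
$$\frac14+2\zeta\big((j+\sigma)\bmod J\big)+\zeta\chi.$$
If $y\ne y^j$, then $\chi=\xi_ty_t$, where $t$ is the first coordinate at which the two strings differ. If $y=y^j$, then $\chi=0$. This defines $\mathcal D_0$. The distribution $\mathcal D_j$ differs only in that $\chi=1$ for the suggestion $(g^*,j,y^j)$.

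These curves are monotone. Within a block, $\chi=1$ on keys above that of $y^j$ and $\chi=-1$ on keys below it. Between consecutive values of the first coordinate of the key, the base probability changes by $2\zeta$. All the displayed probabilities lie in $[1/5,4/5]$.

Since $\xi$ and $\sigma$ are uniform, all suggestions for the heavy group have equal utility under $\mathcal D_0$. Under $\mathcal D_j$, one suggestion of block $j$ gains $\zeta/2\ge2\varepsilon$. This verifies condition 1 of Lemma 12.

*Indistinguishability.* Fix $j$ and a learner with $r$ deployments that uses block $j$ at most $\tau$ times. Call a session of deployment $i$ *critical* if its suggestion is $(g^*,j,y)$ with $y$ agreeing with $y^j$ on the first $H_i$ coordinates.

Let $\mathbb Q$ be the experiment that follows $\mathcal D_0$, except that $\chi=0$ in critical sessions. Given the hidden parameters and the suggestion, a session that is not critical has the same law under $\mathbb Q$, $\mathcal D_0$ and $\mathcal D_j$.

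The suggestions of the first deployment are independent of $(g^*,y^j)$. Each use of block $j$ there is critical with probability $2^{-H_1}/G\le2/b$.

Under $\mathbb Q$, the law of the first $i$ deployments depends on $y^j$ only through its first $H_i$ coordinates. Indeed, those coordinates determine which sessions are critical, and they determine the index $t$ in every other session that uses group $g^*$ and block $j$. The suggestions of deployment $i+1$ are therefore independent of the next $\lfloor\log_2b\rfloor$ coordinates of $y^j$. Each use of block $j$ in that deployment is critical with conditional probability at most $2/b$.

So the expected number of critical sessions under $\mathbb Q$ is at most $2\tau/b$. Apply the chain rule to the joint law of the hidden parameters and the transcript. The divergence of $\mathbb Q$ from each of the experiments $\mathcal D_0$ and $\mathcal D_j$ is at most $14\zeta^2\tau/b$. For $\tau=b/(2800\zeta^2)$, Pinsker's inequality places both within total variation $1/20$ of $\mathbb Q$. This verifies condition 2.

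Finally, $|\mathcal S|=GJ2^H\le2Bd$, and Lemma 12 gives
$$n_r^*\gtrsim\frac{J^3b\ln N}{\ln(2Bd)}\gtrsim\frac{kb\ln N}{\varepsilon^2\ln(Bd)}.\qquad∎$$
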